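# The Γ-closure of Robin and mixed parabolic boundary control problems in the energy space

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When the state equation of an optimal control problem is perturbed, the optimal pairs may converge to the solution of a problem of a different form. Following Buttazzo and Dal Maso [3], one finds that problem by adding the indicator function of the state equation to the cost and taking a Γ-limit. For a given class of control problems, the complete answer is the list of all the limits that can occur.

**Definition 1.1** *Let $X$ be a metric space and $F_n,F:X\to[0,+\infty]$. We call $F$ the* Γ-limit *of $F_n$ if $F(x)\le\liminf F_n(x_n)$ whenever $x_n\to x$, and every $x$ is the limit of a sequence with $F_n(x_n)\to F(x)$. The* Γ-closure *of a family of functionals is the set of the Γ-limits of its sequences.*

For equi-coercive functionals, Γ-convergence implies that the minimum values converge and that the cluster points of minimizers minimize $F$ ([8], Chapter 7).

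Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, $Q=(0,T)\times\Omega$ and $\Sigma=[0,T]\times\partial\Omega$. Our state equation is

$$
\begin{cases}
\partial_ty-\sum_{i,j}D_i(a_{ij}(t,x)D_jy)=0&\text{in }Q\\
\vartheta(t,x)\,\dfrac{\partial y}{\partial\nu_A}+(1-\vartheta(t,x))\,y=u&\text{on }\Sigma\\
y(0)=y_0&\text{in }\Omega .
\end{cases}\tag{1.1}
$$

Here $y$ takes values in $\mathbb C^N$, the coefficients are bounded, measurable and elliptic in the sense of (H2) below, and $\vartheta:\Sigma\to[0,1]$ is an *arbitrary measurable function*. If $\vartheta$ takes only the values $0$ and $1$, then (1.1) is a mixed Dirichlet–Neumann problem whose Dirichlet part moves with no regularity at all.

The controls range over the trace space of the states of finite energy,

$$\mathcal H=L^2(0,T;H^{1/2}(\partial\Omega))\cap H^{1/4}(0,T;L^2(\partial\Omega)).$$

Given a target $y_1\in L^2(Q)$, we consider

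$$(\mathcal P_\vartheta)\qquad\min\{J(y,u):u\in\mathcal H,\ y\text{ solves (1.1)}\},\qquad J(y,u)=\|u\|^2+\|y-y_1\|^2_{L^2(Q)} .$$

The cost of a control is the energy it would supply as a Dirichlet datum:

$$\|u\|^2=\frac12\|Y(T)\|^2_{L^2(\Omega)}+\operatorname{Re}\sum_{i,j}\int_Q(a_{ij}D_jY,D_iY)\,dx\,dt,\tag{1.2}$$

where $Y$ solves the differential equation with $Y(0)=0$ and $Y=u$ on $\Sigma$. This is an equivalent norm on $\mathcal H$; its elliptic analogue is used in [17].

Acquistapace and Briani [1] studied one explicit family $\vartheta_\varepsilon(x)$ tending to the characteristic function of a smooth part of $\partial\Omega$, and obtained the mixed control problem as its Γ-limit. Their controls are square integrable in time, with values in spaces of order $\pm1/2$, and converge strongly. We allow every sequence $\vartheta_n(t,x)$, and our controls converge weakly in $\mathcal H$, so that the optimal pairs are compact. There are three results.

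First, (1.1) is well posed in the sense of Definition 2.3 for every $\vartheta$, with estimates independent of $\vartheta$ (Theorem 2.4).

Second, *every* sequence $(\mathcal P_{\vartheta_n})$ has a Γ-convergent subsequence, and the limit problem has in general *two* controls (Theorem 4.2). It consists in minimizing

$$J(y,u)+\int_\Sigma|v|^2\,d\mu,\qquad u\in\mathcal H,\quad v\in L^2(\mu),\tag{1.3}$$

where $y$ solves (1.1) with the boundary condition replaced by

$$\frac{\partial y}{\partial\nu_A}+b\,(y-u)\,\mu=u+\rho^{1/2}v\,\mu .\tag{1.4}$$

Here $\mu$ is a measure on $\Sigma$, possibly infinite, and $b,\rho$ are bounded matrix functions with $b$ coercive and $\rho\ge0$. The new terms are local in both space and time.

Third, for the heat equation in a smooth domain we determine the Γ-closure exactly (Theorem 5.6). One may then take $b=1$. Every measure $\mu$ of the class $\mathcal M$ defined in Section 2 occurs, and the possible efficiencies $\rho$ of the second control are the following.

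| Functions $\vartheta$ | Pairs $(\mu,\rho)$ forming the Γ-closure |
|---|---|
| all | $0\le\rho\le2$ |
| with values in $\{0,1\}$ | $1\le\rho\le2$ |
| independent of $t$ | independent of $t$, with $0\le\rho\le1$ |
| independent of $t$, with values in $\{0,1\}$ | independent of $t$, with $\rho=1$ |

The value $2$ is attained by rapid switching in time between the Dirichlet and Neumann conditions. It is exactly twice the best value attainable with static boundary conditions.

Measures in the limits of elliptic Dirichlet problems go back to Cioranescu and Murat [6] and to Dal Maso and Mosco [10]. Our compactness argument adapts the methods of Dal Maso and Garroni [9] and of Dal Maso and Murat [11] to a nonlocal operator on $\Sigma$. Robin conditions are known to arise from fine alternation of boundary conditions in space [12] and from fast random switching in time [15]. Buttazzo, Dal Maso and Freddi [3], [4] showed that weakly converging input operators can create an additional control variable; see also [14] for changes of the cost under homogenization. To our knowledge, the representation (1.3)–(1.4) and the determination of the closure are new even for functions $\vartheta$ independent of $t$.

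Mixed problems with a moving interface were treated by Savaré [19] and by Choi, Dong and Li [5]. These authors impose conditions on the motion and obtain more regular solutions. We use instead the coercivity of the parabolic Dirichlet-to-Neumann map. For the heat equation, this coercivity of boundary operators is due to Arnold and Noon [2] and to Costabel [7].

Section 2 deals with the state equation, and Section 3 constructs $\mu$, $b$ and $\rho$. Section 4 contains the Γ-convergence theorem, and Section 5 the description of the closure.

We write $\sigma$ for the product of $dt$ and surface measure, and $(\cdot,\cdot)$ for the scalar product of $\mathbb C^N$. The antidual of a space $V$ is $V^*$, and the pairing $\langle\cdot,\cdot\rangle$ extends the scalar product of $L^2(\Sigma)$. The symbol $\rightharpoonup$ means weak convergence, in $\mathcal H$ unless otherwise stated. We use the convention $0\cdot\infty=0$ and do not relabel subsequences. The positive constants $c,C$ never depend on $\vartheta$ or $n$.

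## 2 The mixed problem

The following hypotheses hold throughout.

**(H0)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with Lipschitz boundary.

**(H1)** $y_0\in L^2(\Omega)$ and $y_1\in L^2(Q)$.

**(H2)** $a_{ij}\in L^\infty(Q;\mathbb C^{N\times N})$, and there is $\alpha>0$ such that $\operatorname{Re}\sum(a_{ij}\eta_j,\eta_i)\ge\alpha\sum|\eta_i|^2$ a.e. in $Q$ for all $\eta_1,\dots,\eta_d\in\mathbb C^N$.

Put $a(y,\varphi)=\sum\int_\Omega(a_{ij}D_jy,D_i\varphi)\,dx$. To begin with, we give $\mathcal H$ the norm $\mathcal D^{1/2}$, where

$$\mathcal D(g)=\int_\Sigma|g|^2d\sigma+\int_0^T\!\!\iint\frac{|g(t,x)-g(t,x')|^2}{|x-x'|^{d}}\,dx\,dx'dt+\int_{\partial\Omega}\!\iint\frac{|g(t,x)-g(t',x)|^2}{|t-t'|^{3/2}}\,dt\,dt'dx .$$

We use some standard facts (see [16], and [7] for Lipschitz boundaries). The embedding $\mathcal H\subset L^2(\Sigma)$ is compact. Lipschitz functions are multipliers of $\mathcal H$, and those vanishing near $t=0$ and $t=T$ are dense. Characteristic functions of time intervals are multipliers too, and extension by zero is bounded from $\mathcal H$ into the analogous space on $\mathbb R\times\partial\Omega$. The latter is the trace space of $L^2(\mathbb R;H^1(\Omega))\cap H^{1/2}(\mathbb R;L^2(\Omega))$.

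For a bounded interval $I$, let

$$\mathcal W(I)=L^2(I;H^1(\Omega))\cap H^1(I;H^{-1}(\Omega)),\qquad\mathcal W=\mathcal W(0,T).$$

Here $H^{-1}(\Omega)=H^1_0(\Omega)^*$, so no boundary condition is involved.

**Lemma 2.1** *The space $\mathcal W(I)$ embeds continuously in $C^0(\overline I;L^2(\Omega))\cap H^{1/2}(I;L^2(\Omega))$. In particular, the trace is bounded from $\mathcal W$ to $\mathcal H$, and $\mathcal W$ embeds compactly in $L^2(Q)$.*

**Proof.** By [18] there is a single extension operator which is bounded from $H^k(\Omega)$ to $H^k(\mathbb R^d)$ for both $k=1$ and $k=-1$. This reduces the statement to the case of $\mathbb R^d$, where it is classical ([16], Chapter 1). □

For $h\in L^2(\Sigma)$, let $Y_h$ be the usual variational solution of the differential equation in (1.1) with $Y_h(0)=0$ and Neumann datum $h$. Set $\mathcal Nh=Y_h|_\Sigma$.

**Proposition 2.2** *The map $h\mapsto Y_h$ extends to a bounded operator from $\mathcal H^*$ to $\mathcal W$, and $\mathcal N:\mathcal H^*\to\mathcal H$ is an isomorphism. Its inverse $\Lambda$ satisfies, with the notation (1.2),*

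$$\operatorname{Re}\langle\Lambda g,g\rangle=\|g\|^2\ge c\,\mathcal D(g)\qquad\forall g\in\mathcal H.\tag{2.1}$$

*For every real Lipschitz function $\phi$ on $\Sigma$, the commutator $[\Lambda,\phi]:\mathcal H\to\mathcal H^*$ is compact.*

**Proof.** Let $h\in L^2(\Sigma)$ and $I=(-1,T+1)$. Extend $Y=Y_h$ by zero for $t<0$, and by the heat flow with homogeneous Neumann condition for $t>T$. The energy identity gives

$$\operatorname{Re}\langle h,\mathcal Nh\rangle=\tfrac12\|Y(T)\|^2_{L^2(\Omega)}+\operatorname{Re}\int_0^Ta(Y,Y)\,dt\ge c\|DY\|^2_{L^2(I\times\Omega)}.\tag{2.2}$$

By the equation, $\|DY\|_{L^2}$ controls $\partial_tY$ in $L^2(I;H^{-1})$. Since $Y(0)=0$, it controls $Y$ in the same space. Moreover $\|\varphi\|_{H^1}\le C(\|D\varphi\|_{L^2}+\|\varphi\|_{H^{-1}})$. Therefore, by Lemma 2.1,

$$\|Y\|^2_{\mathcal W(I)}\le C\operatorname{Re}\langle h,\mathcal Nh\rangle\le C\|h\|_{\mathcal H^*}\|Y\|_{\mathcal W(I)} .\tag{2.3}$$

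This proves the first assertion.

Given $g\in\mathcal H$, lift its extension by zero to a function $\varphi\in L^2(\mathbb R;H^1)\cap H^{1/2}(\mathbb R;L^2)$ of norm at most $C\mathcal D(g)^{1/2}$, supported in $-\frac12\le t\le T+\frac12$. The time mollifications $\varphi_k$ of $\varphi$ satisfy

$$\langle h,\varphi_k\rangle=\int_I\big[-(Y,\partial_t\varphi_k)_{L^2(\Omega)}+a(Y,\varphi_k)\big]dt .$$

After a cutoff in time, the first term is bounded by the product of the $H^{1/2}(L^2)$ norms of $Y$ and $\varphi_k$. Lemma 2.1 thus gives $\|h\|_{\mathcal H^*}\le C\|Y\|_{\mathcal W(I)}$. By (2.3), $\mathcal N$ is coercive on $\mathcal H^*$. Hence it is invertible, and (2.1) follows from (2.2).

Finally, extend $\phi$ to a Lipschitz function on $\overline Q$. Let $Z$ solve the backward adjoint equation with $Z(T)=0$ and Neumann datum $k\in L^2(\Sigma)$; it satisfies the same estimates as $Y$. Test the equation of $Y$ with $\phi Z$ and that of $Z$ with $\phi Y$. We get

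$$\langle h,\phi Z\rangle-\overline{\langle k,\phi Y\rangle}=\int_0^T\big[a(Y,\phi Z)-a(\phi Y,Z)-(Y\partial_t\phi,Z)_{L^2(\Omega)}\big]dt.$$

The case $\phi=1$ shows that $Z|_\Sigma=\mathcal N^*k$. The general case then yields

$$|\langle k,[\mathcal N,\phi]h\rangle|\le C_\phi\big(\|Y\|_{L^2(Q)}\|k\|_{\mathcal H^*}+\|h\|_{\mathcal H^*}\|Z\|_{L^2(Q)}\big).$$

This extends to all $h,k\in\mathcal H^*$, and the right-hand side tends to zero when $h$ and $k$ tend weakly to zero. So $[\mathcal N,\phi]$ is compact, and so is $[\Lambda,\phi]=-\Lambda[\mathcal N,\phi]\Lambda$. □

From now on $\mathcal H$ carries the norm (1.2), and $\mathcal H^*$ the dual norm $\|\cdot\|_*$. We put

$$\Lambda_s=\tfrac12(\Lambda+\Lambda^*),\qquad\Lambda_a=\tfrac12(\Lambda-\Lambda^*),$$

so that the scalar product of $\mathcal H^*$ is $(\xi,\xi')_*=\langle\xi,\Lambda_s^{-1}\xi'\rangle$. The operators $\Lambda^*$ and $\Lambda_s^{-1}$ also have compact commutators with Lipschitz functions.

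We call *state* any $y\in L^2(0,T;H^1(\Omega))$ which solves the differential equation in (1.1) in the sense of distributions, so that $y\in\mathcal W$, and satisfies $y(0)=y_0$. Let $y^0$ be the state with homogeneous Neumann condition, and set $\ell=\Lambda(y^0|_\Sigma)$. By uniqueness for the Dirichlet problem, every state equals $y^0+Y_h$ with $h=\Lambda(y|_\Sigma)-\ell$. Thus the states correspond bijectively to their traces in $\mathcal H$, and each has the conormal derivative

$$\partial y/\partial\nu_A=\Lambda(y|_\Sigma)-\ell\in\mathcal H^*.\tag{2.4}$$

By density, Green's formula

$$\int_0^T\big[-(y,\partial_t\varphi)_{L^2(\Omega)}+a(y,\varphi)\big]dt=(y_0,\varphi(0))_{L^2(\Omega)}+\langle\partial y/\partial\nu_A,\varphi\rangle\tag{2.5}$$

holds for Lipschitz $\varphi$ with $\varphi(T)=0$.

On real scalar functions, $\mathcal D$ is a regular Dirichlet form. We recall the consequences from [13], Sections 2.1–2.2. Every element of $\mathcal H$ has a quasi-continuous representative, which we always use. Convergence in $\mathcal H$ implies convergence quasi-everywhere along a subsequence. Every nonnegative $\lambda\in\mathcal H^*$ is a finite measure which does not charge sets of zero capacity; moreover $\mathcal H$ maps continuously into $L^1(\lambda)$, and $\lambda$ acts on $\mathcal H$ by integration. We set

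$$\mathcal M=\{\beta\lambda:\ 0\le\lambda\in\mathcal H^*,\ \beta:\Sigma\to[0,+\infty]\text{ Borel}\}.$$

For $\mu\in\mathcal M$, the space $V_\mu=\mathcal H\cap L^2(\mu)$ is a Hilbert space with $\|\psi\|_{V_\mu}^2=\|\psi\|^2+\int|\psi|^2d\mu$. A bounded Borel matrix function $b$ is called coercive if $\operatorname{Re}(b\eta,\eta)\ge c|\eta|^2$.

**Definition 2.3** *Let $\mu\in\mathcal M$, let $b$ be coercive, and let $g\in\mathcal H$, $h\in V_\mu^*$. A state $y$ satisfies the boundary condition*

$$\partial y/\partial\nu_A+b(y-g)\mu=h\tag{2.6}$$

*if $z=y|_\Sigma-g\in V_\mu$ and $\langle\partial y/\partial\nu_A,\psi\rangle+\int(bz,\psi)\,d\mu=\langle h,\psi\rangle$ for all $\psi\in V_\mu$.*

Dividing the boundary condition in (1.1) by $\vartheta$, we see that it is the case

$$\mu=\beta\sigma,\qquad\beta=\frac{1-\vartheta}{\vartheta},\qquad b=I,\qquad g=h=u.\tag{2.7}$$

If $\beta$ is bounded, this is the usual variational formulation. If $\beta=+\infty$ on a set $\Sigma_0$ and $\beta=0$ elsewhere, then $y=g$ a.e. on $\Sigma_0$, and the Neumann condition is tested with all the elements of $\mathcal H$ vanishing a.e. on $\Sigma_0$.

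By (2.1) and the Lax–Milgram lemma, $\Lambda+b\mu:V_\mu\to V_\mu^*$ has an inverse $R$. Its adjoint $R^*$ is the inverse of $\Lambda^*+b^*\mu$, and $\langle h,R^*f\rangle=\overline{\langle f,Rh\rangle}$. The restrictions of elements of $\mathcal H^*$ are dense in $V_\mu^*$, so $R^*\mathcal H^*$ is dense in $V_\mu$. For $b=I$ we write $R_\mu$, and then

$$\|R_\mu f\|_{V_\mu}\le\|f\|_*,\qquad\|R^*_\mu f\|_{V_\mu}\le\|f\|_*\qquad\forall f\in\mathcal H^*.\tag{2.8}$$

**Theorem 2.4** *Assume* (H0), (H1), (H2). *Exactly one state satisfies (2.6), and its trace is $g+R(h+\ell-\Lambda g)$. In particular, let $\mu=\beta\sigma$ with any measurable $\beta:\Sigma\to[0,+\infty]$, let $b=I$ and $h\in\mathcal H^*$. Then*

$$\|y\|_{C^0([0,T];L^2)}+\|y\|_{L^2(0,T;H^1)}+\|y\|_{H^{1/2}(0,T;L^2)}\le C\big(\|y_0\|_{L^2}+\|g\|+\|h\|_*\big),$$

*with $C$ independent of $\beta$. If in addition $g=h=0$, then for all $t\in[0,T]$*

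$$\tfrac12\|y(t)\|^2_{L^2}+\operatorname{Re}\int_0^ta(y,y)+\int_0^t\!\!\int_{\partial\Omega}\beta|y|^2=\tfrac12\|y_0\|^2_{L^2}.$$

**Proof.** By (2.4), condition (2.6) reads $(\Lambda+b\mu)z=h+\ell-\Lambda g$. The estimate follows from (2.8), Proposition 2.2 and Lemma 2.1. Next, the identity

$$\tfrac12\|y(t)\|_{L^2}^2+\operatorname{Re}\int_0^ta(y,y)=\tfrac12\|y_0\|_{L^2}^2+\operatorname{Re}\langle\partial y/\partial\nu_A,\mathbf 1_{(0,t)}y\rangle$$

holds when $\partial y/\partial\nu_A\in L^2(\Sigma)$, and hence for every state by density. It remains to take $\psi=\mathbf 1_{(0,t)}y$ in Definition 2.3. □

The next result shows in particular that this solution is the limit of the classical Robin solutions with coefficients $\min(\beta,n)$.

**Proposition 2.5** *Let $\mu_n=\beta_n\lambda$ and $\mu=\beta\lambda$ belong to $\mathcal M$, with $\beta_n\to\beta$ $\lambda$-a.e. Assume either that $\beta_n\le\beta$, or that $\lambda=\sigma$ and $\beta_n\le C(1+\beta)$. Then $\|R^*_{\mu_n}f-R^*_\mu f\|_{V_{\mu_n}}\to0$ for all $f\in\mathcal H^*$. The same holds for $R_{\mu_n}$ and $R_\mu$.*

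**Proof.** Set $p_n=R^*_{\mu_n}f$ and $p=R_\mu^*f$. Then $p\in V_{\mu_n}$, and $\beta_n^{1/2}p\to\beta^{1/2}p$ in $L^2(\lambda)$ by dominated convergence. By (2.8), along a subsequence $p_n\rightharpoonup p'$ in $\mathcal H$ and in $L^1(\lambda)$, and $\beta_n^{1/2}p_n\rightharpoonup e$ in $L^2(\lambda)$. Egorov's theorem shows that $p'=0$ where $\beta=\infty$, and that $e=\beta^{1/2}p'$ where $\beta<\infty$. Hence $p'\in V_\mu$, and

$$\|p_n-p\|^2_{V_{\mu_n}}=\operatorname{Re}\Big[\langle f-\Lambda^*p,p_n-p\rangle-\int(p,p_n-p)\,d\mu_n\Big]$$

converges to $\operatorname{Re}\big[\langle f-\Lambda^*p,p'-p\rangle-\int(p,p'-p)\,d\mu\big]=0$. The proof for $R_{\mu_n}$ is identical. □

## 3 The relaxed problems

We fix an arbitrary sequence $\mu_n\in\mathcal M$. Since the system has no maximum principle, we first extract a limit measure with the help of the scalar form $\mathcal D$, following the method of [9]. We say that $\beta\lambda\in\mathcal M$ is independent of $t$ if $\beta=\beta(x)$ and $\lambda=dt\otimes\lambda'$.

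**Proposition 3.1** *There are a subsequence and a measure $\mu\in\mathcal M$, with $V_\mu$ dense in $L^2(\mu)$, such that:*

**(i)** *if $\psi_n\rightharpoonup\psi$, then $\int|\psi|^2d\mu\le\liminf\big[\mathcal D(\psi_n-\psi)+\int|\psi_n|^2d\mu_n\big]$;*

**(ii)** *for every $\psi$ in a dense subspace of $V_\mu$, there are $\psi_n\rightharpoonup\psi$ such that $\mathcal D(\psi_n-\psi)+\int|\psi_n|^2d\mu_n\to\int|\psi|^2d\mu$.*

*If $\mu_n=\beta_n(x)\sigma$ for all $n$, then $\mu$ is independent of $t$.*

**Proof.** It suffices to treat real scalar functions. We also write $\mathcal D$ for the associated bilinear form and for the operator $\mathcal H\to\mathcal H^*$. Let $G_nf$ be the minimizer of

$$\mathcal D(z)+\int z^2d\mu_n-2\langle f,z\rangle .$$

Along a subsequence, $G_nf\rightharpoonup Gf$ for every $f\in\mathcal H^*$.

Let $f\ge0$ be bounded and $z=G_nf$. Comparison with $|z|$ shows that $z\ge0$. If $0\le\psi\in\mathcal H$ and $\epsilon>0$, comparison with $(z-\epsilon\psi)^+$ gives

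$$\mathcal D(z)-2\langle f,z\rangle\le\mathcal D(z-\epsilon\psi)-2\langle f,z-\epsilon\psi\rangle .$$

Hence $f-\mathcal DG_nf\ge0$. Both inequalities pass to the limit. Put

$$w_n=G_n1,\qquad w=G1\ge0,\qquad\lambda=1-\mathcal Dw\ge0,\qquad\mu=w^{-1}\lambda\in\mathcal M .$$

Now let $|f|\le1$, and set $z_n=G_nf$, $z=Gf$ and $\lambda_f=f-\mathcal Dz$. Applying the above to $1\pm f$, we find $|z|\le w$ and $|\lambda_f|\le\lambda$. For Lipschitz $\phi$, test the equation of $z_n$ with $\phi w_n$ and that of $w_n$ with $\phi z_n$:

$$\mathcal D(z_n,\phi w_n)-\mathcal D(\phi z_n,w_n)=\int_\Sigma\phi\,(fw_n-z_n)\,d\sigma.\tag{3.1}$$

If primes denote values at the second point in the double integrals defining $\mathcal D$, then

$$(z-z')(\phi w-\phi'w')-(\phi z-\phi'z')(w-w')=(\phi-\phi')\big[(z-z')w'-z'(w-w')\big].$$

So the bilinear form on the left of (3.1) is bounded by $C_\phi\big(\mathcal D(z)^{1/2}\|w\|_{L^2}+\|z\|_{L^2}\mathcal D(w)^{1/2}\big)$, and is therefore compact. Passing to the limit in (3.1), we obtain $w\lambda_f=z\lambda$.

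Since $\int w^2d\mu\le\int w\,d\lambda<\infty$, we have $z\in V_\mu$. Every $\psi\in V_\mu$ vanishes $\lambda$-a.e. on $\{w=0\}$, so

$$\langle f,\psi\rangle-\mathcal D(z,\psi)=\int_{\{w>0\}}\psi\,d\lambda_f=\int z\psi\,d\mu .$$

By density, $Gf=(\mathcal D+\mu)^{-1}f$ for all $f\in\mathcal H^*$.

If $\psi_n\rightharpoonup\psi$, then $\mathcal D(\psi_n)=\mathcal D(\psi)+\mathcal D(\psi_n-\psi)+o(1)$, and

$$\mathcal D(\psi_n)+\int\psi_n^2d\mu_n\ge2\langle f,\psi_n\rangle-\langle f,G_nf\rangle\longrightarrow2\langle f,\psi\rangle-\langle f,Gf\rangle .$$

The supremum of the last expression over $f$ is $\mathcal D(\psi)+\int\psi^2d\mu$, because this functional is convex and lower semicontinuous on $\mathcal H$. This proves (i). For (ii), take $\psi=Gf$ and $\psi_n=G_nf$, and use $\langle f,G_nf\rangle\to\langle f,Gf\rangle$.

The functions $\phi w$, with $\phi$ Lipschitz, belong to $V_\mu$. They are dense in $L^2(\mu)$, since $w^2\mu$ is finite and the elements of $L^2(\mu)$ vanish on $\{w=0\}$.

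Finally, let $\mu_n=\beta_n(x)\sigma$. Averaging in time does not increase the functional minimized by $w_n$. Hence $w_n$ is independent of $t$, and so are $w$, $\lambda$ and $\mu$. □

We now return to the system. Besides the weak limit of the adjoint states, we need to know their defect of strong convergence.

**Proposition 3.2** *Let $\mu$ be as in Proposition 3.1. There are a further subsequence, a coercive matrix function $b$ and a bounded Hermitian matrix function $\rho\ge0$ with the following property. Let $R=(\Lambda+b\mu)^{-1}$ and, for $f\in\mathcal H^*$, let $p_n=R^*_{\mu_n}f$ and $p=R^*f$. Then*

$$p_n\rightharpoonup p,\qquad\|\Lambda^*(p_n-p)\|_*^2\to\int(\rho p,p)\,d\mu,\tag{3.2}$$

$$\|p_n-p\|^2+\int|p_n|^2d\mu_n\to\operatorname{Re}\int(bp,p)\,d\mu.\tag{3.3}$$

**Proof.** By (2.8) and separability, we may assume that $p_n\rightharpoonup p=:Lf$ for every $f$. We may also assume that, with $\xi_n=\Lambda^*(p_n-p)$, the limit $K(f,f')=\lim(\xi_n,\xi_n')_*$ exists for all $f,f'$. Here the primed objects correspond to $f'$.

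If $\psi_n\in V_{\mu_n}$ and $\psi_n\rightharpoonup\psi$, the equation of $p_n$ gives

$$\langle f-\Lambda^*p,\psi\rangle=\lim\Big[\langle\xi_n,\psi_n-\psi\rangle+\int(p_n,\psi_n)\,d\mu_n\Big].\tag{3.4}$$

Taking $\psi_n=p_n$, we see that the left-hand side of (3.3) converges to $e(f):=\operatorname{Re}\langle f-\Lambda^*p,p\rangle$. By Proposition 3.1(i), $p\in V_\mu$ and $\|p\|^2_{L^2(\mu)}\le Ce(f)$. Next insert in (3.4) the sequences of Proposition 3.1(ii). By density,

$$|\langle f-\Lambda^*p,\psi\rangle|\le Ce(f)^{1/2}\|\psi\|_{L^2(\mu)}\qquad\forall\psi\in V_\mu .\tag{3.5}$$

The choice $\psi=p$ now yields

$$c\|p\|^2_{L^2(\mu)}\le e(f)\le C\|p\|^2_{L^2(\mu)}.\tag{3.6}$$

It follows that $\|f\|_{V_\mu^*}\le C\|Lf\|_{V_\mu}$ and $\operatorname{Re}\langle f,Lf\rangle\ge c\|Lf\|^2_{V_\mu}$. Thus $L$ induces a bounded coercive operator $V_\mu^*\to V_\mu$, which is onto. In particular $L\mathcal H^*$ is dense in $V_\mu$, and hence in $L^2(\mu)$.

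We also have $K(f,f)\le Ce(f)$. By (3.5) and (3.6) there are therefore bounded operators $B$ and $P$ on $L^2(\mu)$, with $B$ coercive and $P\ge0$, such that

$$\langle f-\Lambda^*p,\psi\rangle=\int(Bp,\psi)\,d\mu\quad\forall\psi\in V_\mu,\qquad K(f,f')=\int(Pp,p')\,d\mu .$$

We show that they are multiplication operators. Let $\phi$ be real and Lipschitz, and set $f_\phi=\phi f+[\Lambda^*,\phi]p$. We have $\phi p_n=R^*_{\mu_n}(\phi f+[\Lambda^*,\phi]p_n)$. Since the commutator is compact,

$$\|\phi p_n-R^*_{\mu_n}f_\phi\|_{V_{\mu_n}}\to0.\tag{3.7}$$

Hence $Lf_\phi=\phi p$. As $f_\phi-\Lambda^*(\phi p)=\phi(f-\Lambda^*p)$, we get $B\phi=\phi B$. Moreover the sequence $\xi_n$ associated with $f_\phi$ is $\phi\xi_n+o(1)$. Since $[\Lambda_s^{-1},\phi]$ is compact, $K(f_\phi,f')=K(f,f'_\phi)$, that is, $P\phi=\phi P$.

By approximation, $B$ and $P$ commute with all bounded Borel scalar functions. Now $L^2(\mu)$ lives on $\{w>0\}$, where $\mu$ is sigma-finite. So $B$ and $P$ are multiplications by bounded matrices, which we call $b^*$ and $\rho$. On $\{w=0\}$ their values play no role, and we set $b=\rho=I$ there. Then $L=R^*$, and (3.2), (3.3) follow. □

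## 4 Γ-convergence

We work in the metric space $X=L^2(Q)\times L^2(\Sigma)$. Let $F_\vartheta(y,u)=J(y,u)$ if $u\in\mathcal H$ and $y$ solves (1.1), and $F_\vartheta=+\infty$ otherwise. Given $\mu\in\mathcal M$, a coercive $b$ and a bounded $\rho\ge0$, define

$$F_{\mu,b,\rho}(y,u)=J(y,u)+\min\Big\{\int|v|^2d\mu:\ v\in L^2(\mu),\ y\text{ is a state satisfying (1.4)}\Big\}.$$

The value is $+\infty$ if $u\notin\mathcal H$ or if there is no such $v$. Minimizing $F_{\mu,b,\rho}$ amounts to solving problem (1.3)–(1.4).

Put $k(u)=u+\ell-\Lambda u$ and $z=y|_\Sigma-u$. By Theorem 2.4, the two state equations are

$$z=R_{\beta\sigma}\,k(u)\qquad\text{and}\qquad z=R\big(k(u)+\rho^{1/2}v\mu\big).\tag{4.1}$$

**Lemma 4.1** *Let $\mu_n=\beta_n\sigma$ correspond to $\vartheta_n$ through (2.7). If a triple $(\mu,b,\rho)$ satisfies (3.2) for all $f\in\mathcal H^*$, then $F_{\mu,b,\rho}$ is the Γ-limit of $F_{\vartheta_n}$.*

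**Proof.** Let $u_n\rightharpoonup u$ and $z_n=R_{\mu_n}k(u_n)$. We keep the notation $p_n,p,\xi_n$ of Section 3. Since $u_n\to u$ in $\mathcal H^*$,

$$\overline{\langle f,z_n\rangle}=\langle k(u_n),p_n\rangle=\langle k(u),p\rangle-\overline{\langle\xi_n,u_n-u\rangle}+o(1).\tag{4.2}$$

Also $\|u_n\|^2=\|u\|^2+\|u_n-u\|^2+o(1)$.

For the lower bound, suppose that $(y_n,u_n)\to(y,u)$ in $X$ with $F_{\vartheta_n}(y_n,u_n)$ bounded. Then $u_n\rightharpoonup u$, $y$ is a state, and $z_n\rightharpoonup z=y|_\Sigma-u$. By (4.2) and (3.2),

$$\big|\overline{\langle f,z\rangle}-\langle k(u),p\rangle\big|\le\|\rho^{1/2}p\|_{L^2(\mu)}\,\liminf\|u_n-u\|\qquad\forall f\in\mathcal H^*.$$

The Riesz theorem provides $v\in L^2(\mu)$, of norm at most $\liminf\|u_n-u\|$, such that

$$\overline{\langle f,z\rangle}=\langle k(u),p\rangle+\int(\rho^{1/2}v,p)\,d\mu\qquad\forall f\in\mathcal H^*.$$

This is the second equation in (4.1), and the lower bound follows.

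For the upper bound, let $(y,u,v)$ satisfy (1.4). Suppose first that $v=\rho^{1/2}p'$, with $p'=R^*f'$ and $f'\in\mathcal H^*$. Choose

$$u_n=u-\Lambda_s^{-1}\xi_n' .$$

Then $u_n\rightharpoonup u$ and $\|u_n-u\|^2\to\int|v|^2d\mu$. By polarization in (3.2),

$$-\overline{\langle\xi_n,u_n-u\rangle}=(\xi_n',\xi_n)_*\to\int(\rho^{1/2}v,p)\,d\mu .$$

So (4.2) gives $z_n\rightharpoonup z$. The corresponding states converge to $y$ in $L^2(Q)$, and $J(y_n,u_n)\to J(y,u)+\int|v|^2d\mu$.

A general $v$ may be replaced by its projection on the closure of $\rho^{1/2}V_\mu$. This leaves the state unchanged and does not increase the cost. The projection is a limit of controls of the previous type, whose states converge to $y$. Since the upper Γ-limit is lower semicontinuous, the proof is complete. □

**Theorem 4.2** *Assume* (H0), (H1), (H2), *and let $\vartheta_n:\Sigma\to[0,1]$ be any sequence of measurable functions. There are a subsequence, a measure $\mu\in\mathcal M$, a coercive $b$ and a bounded $\rho\ge0$, all independent of $y_0$ and $y_1$, such that $F_{\vartheta_n}$ Γ-converges to $F_{\mu,b,\rho}$ in $X$.*

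*Along this subsequence the minimum values converge. If $(\hat y_n,\hat u_n)$ is the optimal pair of $(\mathcal P_{\vartheta_n})$ and $(\hat y,\hat u,\hat v)$ is the optimal triple of (1.3)–(1.4), then*

$$\hat y_n\to\hat y\ \text{ in }L^2(Q),\qquad\hat u_n\rightharpoonup\hat u\ \text{ in }\mathcal H,\qquad\|\hat u_n-\hat u\|^2\to\int_\Sigma|\hat v|^2d\mu .$$

**Proof.** The first part follows from Proposition 3.2 and Lemma 4.1. Each problem has a unique solution, since its cost is a continuous, coercive and strictly convex function of the controls. By Theorem 2.4 the functionals $F_{\vartheta_n}$ are equi-coercive in $X$, and their minima are bounded. Hence the minimum values and the minimizers converge. The last relation follows from the convergence of the minimum values. □

The following special case is the counterpart, for our control space, of the main theorem of [1]. It applies to the family $\vartheta_\varepsilon$ considered there.

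**Corollary 4.3** *If $\vartheta_n\to\vartheta$ a.e. and $\vartheta_n\ge c\,\vartheta$, then $F_{\vartheta_n}$ Γ-converges to $F_\vartheta$, and the optimal controls converge strongly in $\mathcal H$.*

**Proof.** We have $\beta_n\le C(1+\beta)$. By Proposition 2.5, (3.2) holds with $\mu=\beta\sigma$, $b=I$ and $\rho=0$. Apply Lemma 4.1 and argue as above, noting that $\hat v=0$. □

## 5 The Γ-closure for the heat equation

In this section we add the hypothesis

**(H3)** $N=1$, $a_{ij}=\delta_{ij}$, and $\partial\Omega$ is of class $C^\infty$.

All the operators now commute with complex conjugation, so the function $b$ of Proposition 3.2 is real and positive. A change of the variable $v$ gives $F_{\mu,b,\rho}=F_{b\mu,1,\rho/b}$. We abbreviate $F_{\mu,1,\rho}$ to $F_{\mu,\rho}$.

Since $\Lambda^*=\Lambda_s-\Lambda_a$ and $\operatorname{Re}\langle\Lambda_ar,r\rangle=0$, we have

$$\|\Lambda^*r\|_*^2=\|r\|^2+\|\Lambda_ar\|_*^2\qquad\forall r\in\mathcal H.\tag{5.1}$$

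In view of (3.2) and (3.3), we must therefore study $\Lambda_a$ on weakly null sequences.

Near $\partial\Omega$ we use coordinates $(x,\zeta)\in\partial\Omega\times[0,\zeta_0]$, where $\zeta$ is the distance from the boundary. We denote by $\nabla_0$ the gradient in $(x,\zeta)$ for the product metric.

**Lemma 5.1** *Let $P(t,x,\zeta)$ be smooth on $\Sigma\times[0,\zeta_0]$ and vanish for $t=T$. Put $E=(-\partial_t-\Delta_{\partial\Omega}-\partial_\zeta^2)P$, and suppose that*

$$\|P(\zeta)\|_{L^2(\Sigma)}+\zeta^{3/4}\big(\|\nabla_0P(\zeta)\|_{L^2(\Sigma)}+\|E(\zeta)\|_{L^2(\Sigma)}\big)\le\eta\qquad\text{for }0<\zeta<\zeta_0 .$$

*Then $h=P|_{\zeta=0}$ and $k=-\partial_\zeta P|_{\zeta=0}$ satisfy $\|\Lambda^*h-k\|_*\le C\eta$.*

**Proof.** Let $g\in\mathcal H$ and $Y=Y_{\Lambda g}$. Let $\chi(\zeta)$ be a cutoff equal to $1$ near $0$ and to $0$ near $\zeta_0$. Let $j$ be the Jacobian of the coordinates, so that $j=1$ for $\zeta=0$. By (2.5) with zero initial datum,

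$$\langle\Lambda g,h\rangle=\iint\big[-\chi Y\,\partial_t\overline P+DY\cdot D(\chi\overline P)\big]\,j\,d\sigma\,d\zeta .$$

On the other hand, integration by parts in $(x,\zeta)$ gives

$$\int_\Sigma g\overline k\,d\sigma=\iint\big[-\chi jY\,\partial_t\overline P+\nabla_0(\chi jY)\cdot\nabla_0\overline P-\chi jY\overline E\,\big]\,d\sigma\,d\zeta .$$

The terms with time derivatives coincide, and the Euclidean metric differs from the product metric by $O(\zeta)$. So the difference of the two expressions is at most

$$C\iint\big[\,|DY|\,(|P|+\zeta|\nabla_0P|)+|Y|\,(|\nabla_0P|+|E|)\big]\,d\sigma\,d\zeta .$$

Since $\|DY\|_{L^2(Q)}+\sup_\zeta\|Y(\zeta)\|_{L^2(\Sigma)}\le C\|g\|$, this is bounded by $C\eta\|g\|$. □

**Lemma 5.2** *If $r_n\rightharpoonup0$, then $\|\Lambda_ar_n\|_*^2\le\|r_n\|^2+o(1)$. If moreover $r_n\to0$ in $H^{1/4}(0,T;L^2(\partial\Omega))$, then $\|\Lambda_ar_n\|_*\to0$.*

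**Proof.** Extend functions by zero in time. Take the Fourier transform in $t$, with dual variable $\xi$, and expand in eigenfunctions of $-\Delta_{\partial\Omega}$, with eigenvalues $\gamma_j$. Let $\Lambda^0:\mathcal H\to\mathcal H^*$ be given by the multiplier

$$m=(1+\gamma_j+i\xi)^{1/2}.$$

The norm $\|h\|$ is equivalent to $\||m|^{1/2}\hat h\|_{L^2}$, and

$$|\operatorname{Im}m|\le\operatorname{Re}m,\qquad|\operatorname{Im}m|\le|\xi|^{1/2}.\tag{5.2}$$

For $h\in C_c^\infty((0,T)\times\partial\Omega)$, define $P$ by $\hat P=e^{-\zeta\overline m}\hat h$. This function solves a backward heat equation, with $E=-P$, and vanishes for $t\ge T$. Since $|m|e^{-\zeta\operatorname{Re}m}\le C\zeta^{-3/4}|m|^{1/4}$, Lemma 5.1 gives

$$\|(\Lambda-\Lambda^0)^*h\|_*\le C\||m|^{1/4}\hat h\|_{L^2}\le C\|h\|^{1/2}_{L^2(\Sigma)}\|h\|^{1/2}.$$

Hence $\Lambda-\Lambda^0$ is compact.

Put $h_n=\Lambda_s^{-1}\Lambda_ar_n$, so that $h_n\rightharpoonup0$ and $\|h_n\|=\|\Lambda_ar_n\|_*$. On weakly null sequences we may replace $\Lambda$ by $\Lambda^0$ with an error $o(1)$. The first inequality in (5.2) and the Cauchy–Schwarz inequality then give

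$$\|h_n\|^2=\langle\Lambda_ar_n,h_n\rangle\le\|r_n\|\,\|h_n\|+o(1).$$

The second inequality in (5.2) gives the same bound with $C\|r_n\|_{H^{1/4}(0,T;L^2)}$ in place of $\|r_n\|$. Both assertions follow. □

The two extreme cases of this lemma come from oscillations in space and in time. A *cell* is a set $O=I\times\omega$, where $I\subset(0,T)$ is an open interval and $\omega$ is an open set compactly contained in a punctured geodesic ball of $\partial\Omega$. The ball has centre $x_0$ and radius less than the injectivity radius. On a cell we consider two phases $s$, with their symbols and exponents:

$$\begin{array}{llll}\text{type 1:}&s=\operatorname{dist}_{\partial\Omega}(x,x_0),&m(\xi)=|\xi|,&a=1/2;\\ \text{type 2:}&s=t,&m(\xi)=(-i\xi)^{1/2},&a=1/4.\end{array}$$

For a $\tau$-periodic function $r(s)=\sum c_\xi e^{i\xi s}$ with mean zero, put $[r]^2=\sum|m(\xi)||c_\xi|^2$.

Let $\phi\in C_c^\infty(O)$. For $\psi\in\mathcal H$, let $\Pi\psi$ be obtained by integrating $\overline\phi\psi$ over the level sets of $s$ and summing over periods. For fixed $\tau$, interpolation between $L^2$ and $H^1$ shows that $\Pi$ is bounded from $\mathcal H$ to $H^a(\mathbb R/\tau\mathbb Z)$. Hence the formula $\langle\phi\,G(s),\psi\rangle=\langle G,\Pi\psi\rangle$, valid for smooth periodic $G$, defines $\phi\,G(s)\in\mathcal H^*$ for every $G\in H^{-a}(\mathbb R/\tau\mathbb Z)$.

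**Lemma 5.3** *For $\tau\le1$ we have $\|\phi\,r(s)\|\le C_\phi[r]$ and*

$$\|\Lambda^*(\phi r)-\phi\,m(D)r\|_*+\|\Lambda(\phi r)-\phi\,\overline m(D)r\|_*\le C_\phi\,\tau^{a/2}[r].$$

**Proof.** The $L^2$ norm of $G(s)$ on the support of $\phi$ is bounded by the quadratic mean of $G$ times a constant independent of $\tau$. Interpolating between $L^2$ and $H^1$ in the variable on which $s$ depends, we get the first estimate.

For the second we may assume that $r$ is smooth. Let

$$W(s,\zeta)=\sum c_\xi e^{i\xi s-m(\xi)\zeta},\qquad P=\phi W .$$

For type 1 we have $W_{ss}+W_{\zeta\zeta}=0$ and $|\nabla s|=1$, so that $|E|+|\nabla_0P|\le C_\phi(|W|+|W_s|+|W_\zeta|)$. For type 2 we have $W_s+W_{\zeta\zeta}=0$, so that $|E|+|\nabla_0P|\le C_\phi(|W|+|W_\zeta|)$. In both cases Lemma 5.1 applies with

$$\eta^2=C_\phi\sum|m(\xi)|^{1/2}|c_\xi|^2\le C_\phi\,\tau^a[r]^2.$$

This proves the estimate for $\Lambda^*$. The reflection $t\mapsto T-t$ interchanges $\Lambda^*$ with $\Lambda$ and $m$ with $\overline m$, and gives the other one. □

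For $\mu\in\mathcal M$ and a Borel function $\rho:\Sigma\to[0,2]$, set

$$q_{\mu,\rho}(f)=\|\Lambda^*R_\mu^*f\|_*^2+\int\rho\,|R^*_\mu f|^2d\mu .$$

We write $(\mu_n,\rho_n)\to(\mu,\rho)$ if $R^*_{\mu_n}f\rightharpoonup R^*_\mu f$ and $q_{\mu_n,\rho_n}(f)\to q_{\mu,\rho}(f)$ for all $f\in\mathcal H^*$. By (2.8) it suffices to check this on a dense set of $f$, and the convergence is induced by a pseudometric. When $\rho_n=0$ it is equivalent to (3.2) with $b=1$. Lemma 4.1 therefore gives

$$(\beta_n\sigma,0)\to(\mu,\rho)\quad\Longrightarrow\quad F_{\vartheta_n}\text{ Γ-converges to }F_{\mu,\rho}.\tag{5.3}$$

A *partition* is a finite family of disjoint cells which covers $\Sigma$, except for a subset of finitely many time slices and finitely many cylinders $[0,T]\times S$ over small geodesic spheres $S$. There are arbitrarily fine partitions: take the sets generated by a cover of $\partial\Omega$ with small geodesic balls and by a subdivision of $[0,T]$.

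**Lemma 5.4** *Let $\kappa\ge0$ and $\rho\in\{0,1,2\}$ be constant on each cell of a partition. Then there are functions $\vartheta_n$ such that $(\beta_n\sigma,0)\to(\kappa\sigma,\rho)$. They take values in $\{0,1\}$ on the cells where $\rho\ge1$, and they do not depend on $t$ on the cells where $\rho\le1$.*

**Proof.** On the cells where $\rho=0$ or $\kappa=0$, take $\beta_n=\kappa$ and set $r_n=0$. On any other cell $O$ we use the phase of type $\rho$, as follows.

On the circle $\mathbb R/\mathbb Z$, let $Z_n$ be the subspace of $H^a$ formed by the functions vanishing a.e. on $(0,1/n)$, $n\ge2$. The form $e(h,\psi)=\langle m(D)h,\psi\rangle$ is coercive on $Z_n$. Let $h_n\in Z_n$ solve

$$e(h_n,\psi)=\int_0^1\overline\psi\qquad\forall\psi\in Z_n.$$

Then $h_n$ is real, and $M_n:=\int_0^1h_n=e(h_n,h_n)>0$. We have $|\int_0^1\psi|^2\le CM_n\operatorname{Re}e(\psi,\psi)$ on $Z_n$. Since $a\le1/2$, the constant $1$ is a limit in $H^a$ of functions vanishing near $0$. Hence $M_n\to\infty$. Define

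$$\tau_n^{2a}=\frac1{\kappa M_n},\qquad r_n(s)=\frac{h_n(s/\tau_n)}{M_n}-1 .$$

On $O$, let $\vartheta_n=0$ where $s\in\tau_n\mathbb Z+(0,\tau_n/n)$, and $\vartheta_n=1$ elsewhere.

The function $r_n$ has mean zero, $[r_n]^2\le C\kappa$, and $\tau_n\to0$. So for $\phi\in C_c^\infty(O)$ we have $\phi r_n\rightharpoonup0$, while $\phi_n:=\phi+\phi r_n\in V_{\mu_n}$, where $\mu_n=\beta_n\sigma$. If $\psi\in V_{\mu_n}$, then $\Pi\psi$ vanishes on $(0,\tau_n/n)$, and the equation of $h_n$ gives $\langle\phi\,m(D)r_n,\psi\rangle=\langle\kappa\phi,\psi\rangle$. By Lemma 5.3,

$$\langle\Lambda^*\phi_n,\psi\rangle+\int\phi_n\overline\psi\,d\mu_n=\langle\Lambda^*\phi+\kappa\phi,\psi\rangle+o(1)\|\psi\|\qquad\forall\psi\in V_{\mu_n}.\tag{5.4}$$

The integral on the left is zero, because $\beta_n\in\{0,\infty\}$ on $O$. Taking $\psi=\phi_n$, we find $\|\phi r_n\|^2\to\int\kappa|\phi|^2d\sigma$.

For type 1 we have $m=\overline m$, so Lemma 5.3 gives $\Lambda_a(\phi r_n)\to0$. For type 2 we have $\frac12(\overline m-m)=i\operatorname{sgn}(\xi)\operatorname{Re}m$. Setting $\tilde r_n=i\operatorname{sgn}(D)r_n$, we then get from Lemma 5.3

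$$\Lambda_a(\phi r_n)=\Lambda_s(\phi\tilde r_n)+o(1),\qquad\Lambda_a(\phi\tilde r_n)=-\Lambda_s(\phi r_n)+o(1)\qquad\text{in }\mathcal H^*.$$

Therefore, up to terms tending to zero,

$$\|\Lambda_a(\phi r_n)\|_*^2=\langle\Lambda_a(\phi r_n),\phi\tilde r_n\rangle=-\overline{\langle\Lambda_a(\phi\tilde r_n),\phi r_n\rangle}=\|\phi r_n\|^2 .$$

By (5.1), in both cases

$$\|\Lambda^*(\phi r_n)\|_*^2\to\int\rho\,\kappa\,|\phi|^2d\sigma.\tag{5.5}$$

Relations (5.4) and (5.5) hold trivially on the cells where $r_n=0$. They extend to all smooth $\phi$ with compact support in the union of the cells. Indeed (5.4) is linear in $\phi$, and in (5.5) the products of terms with disjoint supports tend to zero, by the compactness of the commutators. For $f=\Lambda^*\phi+\kappa\phi$, (5.4) gives $\|R^*_{\mu_n}f-\phi_n\|\to0$. So the required convergence holds for these $f$.

It remains to check that such $f$ are dense in $\mathcal H^*$, or equivalently that such $\phi$ are dense in $\mathcal H$. Let $\chi_k$ be standard cutoffs vanishing within distance $1/k$ of the exceptional slices and cylinders. Then $\|1-\chi_k\|_{L^2(\Sigma)}\le Ck^{-1/2}$ and $\|1-\chi_k\|_{H^1(\Sigma)}\le Ck^{1/2}$. So $\chi_k$ is bounded in $H^{1/2}(\Sigma)\subset\mathcal H$, and $\chi_k\psi\rightharpoonup\psi$ for smooth $\psi$. A weakly dense subspace is dense, and the lemma follows. □

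**Lemma 5.5** *Let $\mu_n,\mu$ be nonnegative elements of $\mathcal H^*$, and let $0\le\rho_n,\rho\le2$. If $\mu_n\to\mu$ and $\rho_n\mu_n\to\rho\mu$ strongly in $\mathcal H^*$, then $(\mu_n,\rho_n)\to(\mu,\rho)$.*

**Proof.** Let $\phi$ be Lipschitz and $f=\Lambda^*\phi+\phi\mu$. Then $R^*_\mu f=\phi$, and

$$R^*_{\mu_n}f-\phi=R^*_{\mu_n}\big(\phi(\mu-\mu_n)\big)$$

tends to zero in the norm of $V_{\mu_n}$ by (2.8). Hence $q_{\mu_n,\rho_n}(f)\to q_{\mu,\rho}(f)$.

We check that these $f$ are dense. Let $z\in\mathcal H$ annihilate them; we may assume that $z$ is real. Then $\langle\Lambda z,\phi\rangle+\int z\phi\,d\mu=0$ for all real Lipschitz $\phi$. The truncation $z^{(k)}$ of $z$ at the levels $\pm k$ is a limit of uniformly bounded Lipschitz functions, weakly in $\mathcal H$ and $\mu$-a.e. Since $z\in L^1(\mu)$, it is an admissible test function, and we get $\langle\Lambda z,z^{(k)}\rangle\le0$. Letting $k\to\infty$, we conclude that $z=0$. □

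**Theorem 5.6** *Assume* (H0), (H1), (H3).

**(i)** *The Γ-closure of the functionals $F_\vartheta$, with $\vartheta:\Sigma\to[0,1]$ measurable, is $\{F_{\mu,\rho}:\mu\in\mathcal M,\ 0\le\rho\le2\}$.*

**(ii)** *The Γ-closure of those with $\vartheta:\Sigma\to\{0,1\}$ is $\{F_{\mu,\rho}:\mu\in\mathcal M,\ 1\le\rho\le2\}$.*

**(iii)** *The Γ-closure of those with $\vartheta$ independent of $t$ consists of the $F_{\mu,\rho}$ with $\mu\in\mathcal M$ and $\rho$ independent of $t$, and $0\le\rho\le1$.*

**(iv)** *The Γ-closure of those satisfying both restrictions consists of the $F_{\mu,1}$ with $\mu\in\mathcal M$ independent of $t$.*

**Proof.** *Necessity.* By Theorem 4.2, every Γ-limit equals $F_{b\mu,\rho/b}$, where $(\mu,b,\rho)$ is given by Proposition 3.2. By (5.1) and Lemma 5.2,

$$\|p_n-p\|^2\le\|\Lambda^*(p_n-p)\|_*^2\le2\|p_n-p\|^2+o(1).$$

The functions $p$ are dense in $L^2(\mu)$, so (3.2) and (3.3) give $\rho\le2b$. If the $\vartheta_n$ take values in $\{0,1\}$, then $\int|p_n|^2d\mu_n=0$, and we also get $\rho\ge b$.

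Suppose now that the $\vartheta_n$ are independent of $t$. Then so is $\mu$. Let $S_\epsilon g(t)=g(t+\epsilon)$ for $t<T-\epsilon$, and $S_\epsilon g(t)=0$ otherwise. This shift and its $L^2$ adjoint are bounded on $\mathcal H$, $V_{\mu_n}$ and $V_\mu$. The heat equation is autonomous and causal, so $S_\epsilon$ commutes with $\Lambda^*$. Hence it commutes with $R^*_{\mu_n}$ and with $R^*$.

For $f\in C_c^\infty((0,T)\times\partial\Omega)$ it follows that $\|S_\epsilon p_n-p_n\|\le C_f\,\epsilon$. Thus $p_n$ is bounded in $H^1(0,T;L^2(\partial\Omega))$, and $p_n\to p$ in $H^{1/4}(0,T;L^2(\partial\Omega))$. By Lemma 5.2, $\Lambda_a(p_n-p)\to0$; by density this holds for all $f$. Now (5.1), (3.2), (3.3) and (3.7) give, for real Lipschitz $\phi$,

$$\lim\int|\phi p_n|^2d\mu_n=\int(b-\rho)|\phi p|^2d\mu .\tag{5.6}$$

In particular $\rho\le b$.

Since $R^*$ and $\Lambda^*$ commute with the shifts, so does multiplication by $b$. Hence $b$ is independent of $t$. If $\phi$ has compact support in $(\epsilon,T)\times\partial\Omega$, the left-hand side of (5.6) is unchanged when $f,\phi$ are replaced by $S_\epsilon f,S_\epsilon\phi$. By the density of the functions $p$, the function $b-\rho$ is independent of $t$ too. This proves necessity in all four cases.

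*Sufficiency.* Fix one of the four cases, and let $[\rho_-,\rho_+]$ be the stated range of $\rho$. In cases (iii) and (iv), all functions and measures below are independent of $t$, and all cells have $I=(0,T)$. Let $\mathcal C$ be the closure, for our pseudometric, of the pairs $(\beta\sigma,0)$ with $\vartheta$ in the given class. By (5.3) it is enough to show that $\mathcal C$ contains all the stated pairs.

For nonnegative $\mu_-,\mu_+\in\mathcal H^*$, let $\pi(\mu_-,\mu_+)$ be the pair $(\mu,\rho)$ defined by

$$\mu=\mu_-+\mu_+,\qquad\rho\mu=\rho_-\mu_-+\rho_+\mu_+ .$$

The map $\pi$ is continuous by Lemma 5.5. By Lemma 5.4, $\pi(\kappa_-\sigma,\kappa_+\sigma)\in\mathcal C$ whenever $\kappa_\pm\ge0$ are constant on the cells of a partition and $\kappa_-\kappa_+=0$.

Next let $\kappa_\pm\ge0$ be continuous. Take a fine partition, and split each cell into two halves of equal measure by a geodesic sphere. Freeze $\kappa_\pm$ at a point of the cell, and use the values $(2\kappa_-,0)$ on one half and $(0,2\kappa_+)$ on the other. As the partition is refined, these pairs converge to $(\kappa_-,\kappa_+)$ weakly in $L^2(\Sigma)$, and hence strongly in $\mathcal H^*$. So $\pi(\kappa_-\sigma,\kappa_+\sigma)\in\mathcal C$.

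Continuous nonnegative functions are dense in the positive cone of $\mathcal H^*$. This follows from the Hahn–Banach theorem, since a real element of $\mathcal H$ having nonnegative integral against all of them is nonnegative. In cases (iii) and (iv) we also average the approximations in time. Hence $\mathcal C$ contains every stated pair with $\mu\in\mathcal H^*$.

Finally let $\mu=\beta\lambda\in\mathcal M$. The measures $\mu_k=\min(\beta,k)\lambda$ belong to $\mathcal H^*$. By Proposition 2.5 and monotone convergence, $(\mu_k,\rho)\to(\mu,\rho)$. Thus $(\mu,\rho)\in\mathcal C$. □

**Remark 5.7** The four closures are distinct and the constants are sharp, because $F_{\mu,\rho}$ determines $V_\mu$ and the two forms $\int|\psi|^2d\mu$ and $\int\rho|\psi|^2d\mu$ on it.

To see this, note that $F_{\mu,\rho}=J$ exactly when $z=R_\mu k(u)$. The map $k$ is onto $\mathcal H^*$: indeed $I-\Lambda$ is Fredholm of index zero, and it is injective by uniqueness for the Robin condition $\partial y/\partial\nu=y$. So $R_\mu$ is determined, and with it $V_\mu$ and the first form. The second form is recovered from

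$$\int\rho|R_\mu^*f|^2d\mu=\sup_y\big\{2\operatorname{Re}\langle f,y|_\Sigma-R_\mu\ell\rangle-(F_{\mu,\rho}-J)(y,0)\big\},$$

where $y$ ranges over all states.

As a last consequence, we relax the problem of choosing the best boundary condition.

**Corollary 5.8** *Under* (H0), (H1), (H3),

$$\inf_{\vartheta:\Sigma\to[0,1]}\min_XF_\vartheta=\inf_{\vartheta:\Sigma\to\{0,1\}}\min_XF_\vartheta=\min_{\mu\in\mathcal M}\min_XF_{\mu,2}.$$

**Proof.** Call the two infima $i_1\le i_2$. By Theorem 5.6(ii) and equi-coercivity, $i_2\le\min F_{\mu,2}$ for every $\mu\in\mathcal M$. By Theorems 4.2 and 5.6(i), a minimizing sequence for $i_1$ yields a pair with $\rho\le2$ and $\min F_{\mu,\rho}=i_1$. Since $F_{\mu,2}\le F_{\mu,\rho}$, this $\mu$ satisfies $\min F_{\mu,2}\le i_1$. □
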